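\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\me{\mathrm e}
\def\mi{\mathrm i}
\def\dif{\,\mathrm d}
\def\N{\mathrm N}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\bbR{\mathbb R}
\def\Re{\mathrm{Re}}
\def\low{\mathrm L}
\def\high{\mathrm H}
\def\SS{\mathrm{SS}}
\def\FS{\mathrm{FS}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large Statistical and computational limits of model-assisted\\[.05in]
sensitivity analysis with many covariates}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Sharp bounds on treatment effects under the marginal sensitivity model depend on an outcome quantile function.
When this function is fitted with $m$ regressors from $n$ observations, existing methods incur an error of order $m/n$,
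so that root-$n$ inference is limited to about $\sqrt n$ regressors.
We show that this barrier is computational and not statistical.
We study confidence bounds that are valid, given the propensity score, without an outcome model.
In linear location models, their optimal distance from the sharp bound is $n^{-1/2}+(m/n)^{5/4}$, up to logarithmic factors.
This rate is attained by a new estimator and requires no smoothness of the error density.
For polynomial-time methods, the optimal distance is $n^{-1/2}+m/n$, up to an arbitrarily small power of $n$,
unless worst-case lattice problems have polynomial-time quantum algorithms.
Hence root-$n$ sensitivity analysis is possible with up to $n^{3/5}$ regressors, but is tractable only with up to $n^{1/2}$.
Both lower bounds hold when the data follow a normal linear model. Neither limit is present under unconfoundedness.

\section{Introduction} \label{sec:intro}

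Investigators in observational studies adjust for many covariates to reduce confounding,
and conduct sensitivity analysis to account for the confounding that remains.
Under the marginal sensitivity model (Tan 2006), these two tasks interact.
The sharp bounds of Dorn \& Guo (2023) differ from the usual adjusted mean by a multiple of the optimal loss in a weighted quantile regression (Tan 2022).
Predictive covariates therefore narrow the population bounds, but they also make these bounds harder to estimate.

The methods of Dorn et al.~(2021) and Tan (2022) have two main properties, under suitable conditions.
\begin{itemize}
\item[(i)] With a correct propensity score, the bounds remain valid when the quantile model is misspecified.
Confidence bounds whose validity does not rest on outcome models are called model-assisted.
\item[(ii)] With a correct quantile model, the bounds are within $O_p(n^{-1/2})$ of the sharp bounds, provided that the number of active regressors is small relative to $\sqrt n$.
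\end{itemize}
The restriction in (ii) appears as an $n^{-1/4}$ rate for the fitted quantile in Dorn et al.~(2021), and as a sparsity condition in Tan (2022).
With $m$ regressors, the in-sample quantile loss, which gives the linear programming bound with $m$ balance constraints,
is typically too small by order $m/n$. The out-of-sample loss is too large by the same order.
Tan (2022) observed under-coverage in simulations, proposed a relaxation of the constraints, and called for further study.
The basic question is whether the error $m/n$ belongs to these methods or to the problem.

We answer this question for linear location models, where the outcome is a linear function of the regressors plus an independent error with an unknown bounded density.
First, we construct a model-assisted confidence bound that is within $n^{-1/2}+(m/n)^{5/4}\log n$ of the sharp bound.
It treats the low and high frequencies of the quantile loss separately, and involves nonconvex optimization.

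Second, we show that the exponent $5/4$ is optimal, even when the errors are normal.
The proof rests on an inequality that compares a random projection with the addition of Gaussian noise.

Third, we show that no polynomial-time method improves on $m/n$ by a power of $n$, under a standard assumption of lattice-based cryptography.
Again, this holds when the errors are normal.
Thus the $\sqrt n$ restriction cannot be removed by a better relaxation, penalty, or resampling correction, as long as the method remains model-assisted and tractable.
The results are summarized below, ignoring subpolynomial factors.

\begin{center}
\begin{tabular}{lcc} \hline
 & Distance from sharp bound & Root-$n$ range \\ \hline
Unconfoundedness & $n^{-1/2}$ & any $m$ \\
Sensitivity analysis, any method & $n^{-1/2}+(m/n)^{5/4}$ & $m\le n^{3/5}$ \\
Sensitivity analysis, polynomial time & $n^{-1/2}+m/n$ & $m\le n^{1/2}$ \\ \hline
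\end{tabular}
\end{center}

\noindent{\bf Related works.}
Ji et al.~(2023) obtain properties like (i) and (ii) for a broad class of partially identified parameters, by evaluating fitted dual variables on a separate sample.
Cattaneo et al.~(2019) study the bias of smooth two-step estimators with about $\sqrt n$ covariates.
Boushehrian et al.~(2026) show that sharp instrumental variable bounds need superpolynomially many linear expressions.
That difficulty arises at the population level, whereas our population bound is a simple convex minimum.

In a location model, the sharp bound depends on the error distribution.
Mammen (1996) studies the bias of the residual distribution with many regressors, and El Karoui \& Purdom (2018) correct it by deconvolution.
Our estimator uses several existing ideas. Smoothing followed by unbiased estimation is used for nonsmooth functionals by Lepski et al.~(1999) and Cai \& Low (2011).
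Slopes are estimated through the modulus of the residual characteristic function by Chambers \& Heathcote (1981).
Confidence balls with estimated radii are from Robins \& van der Vaart (2006), and maximization over a nuisance confidence set is from Berger \& Boos (1994).

Computational lower bounds by reduction have been studied in statistics since Berthet \& Rigollet (2013).
We start from the continuous learning with errors (CLWE) problem of Bruna et al.~(2021); see also Gupte et al.~(2022).
Rejection sampling and padding of the dimension are used in related reductions by Bruna et al.~(2021), Diakonikolas et al.~(2022), and Tiegel (2023).
Simulating noisy linear information about a Gaussian secret through its posterior is the idea of Kim et al.~(2023).
For regression with an unknown error law, Diakonikolas et al.~(2025) prove a statistical query lower bound for recovering the coefficients when some errors are exactly zero.
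In our normal model, least squares estimates the coefficients at the optimal rate, and the gap concerns a scalar functional.

\section{Setup and sensitivity model} \label{sec:setup}

We observe $n$ independent copies of $(TY,T,X)$. Here $T\in\{0,1\}$ is the treatment, $X\in\bbR^m$ is a vector of covariates used as regressors,
and $Y$ equals the potential outcome $Y^1$ when $T=1$. The parameter of interest is $\mu^1=E(Y^1)$.
The marginal sensitivity model states that
\[
\Lambda^{-1}\le \frac{\mathrm d P(Y^1|T=0,X)}{\mathrm d P(Y^1|T=1,X)}\le\Lambda .
\]
Fix $\Lambda>1$, and write $\tau=\Lambda/(\Lambda+1)$ and $\Delta=\Lambda-\Lambda^{-1}$.
Let $\pi^*(X)=P(T=1|X)$ and $W=T\{1-\pi^*(X)\}/\pi^*(X)$, and let
$\rho(r)=(\tau-1/2)r+|r|/2$ be the check loss.
By Dorn \& Guo (2023), in the form given by Tan (2022, Proposition 1), the largest value of $\mu^1$ compatible with the observed law is
\begin{align}
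\mu^{1+}=E\{TY/\pi^*(X)\}+\Delta L^*,\qquad L^*=\min_{q(\cdot)}E[W\rho\{Y-q(X)\}]. \label{eq:sharp}
\end{align}
We discuss only $\mu^{1+}$. Bounds on the average treatment effect follow by changing the sign of $Y$ and exchanging the treatment groups.

To isolate the difficulty specific to sensitivity analysis, we take $\pi^*$ to be known.
The first term in (\ref{eq:sharp}), which is $\mu^1$ under unconfoundedness, can then be estimated at the root-$n$ rate for any $m$.
Throughout, $K$ is a fixed, sufficiently large constant, and $\|\cdot\|$ is the Euclidean or operator norm.

\begin{ass} \label{ass:basic}
The following conditions hold:
\begin{itemize}
\item[(i)] $K^{-1}\le\pi^*(X)\le1-K^{-1}$;
\item[(ii)] the sub-Gaussian norms of $TY$, and of $v^\T X$ for every unit vector $v$, are at most $K$;
\item[(iii)] $|E(\me^{\mi v^\T X}|T=1)|\le1-K^{-1}\min(1,\|v\|^2)$ for every $v\in\bbR^m$.
\end{itemize}
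\end{ass}

Condition (iii) excludes lattice-valued regressors. It holds, with a suitable $K$, for well-conditioned normal $X$ and any propensity score bounded away from zero.
Indeed, $1-|E\me^{\mi v^\T X}|=\min_\theta E\{1-\cos(v^\T X-\theta)\}$, and conditioning on $T=1$ reduces this by at most a constant factor.
We use four nested classes of laws, $\mathcal P\supset\mathcal L\supset\mathcal G\supset\mathcal N$.
\begin{itemize}
\item $\mathcal P$ consists of all laws satisfying Assumption \ref{ass:basic}. No outcome model is imposed.
\item $\mathcal L$ is the linear location model. Given $T=1$, $Y=X^\T\beta+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a density $f\le K$. The intercept is absorbed in $\varepsilon$.
\item $\mathcal G$ further requires $X\sim\N(0,I)$, $\pi^*\equiv1/2$, $\|\beta\|\le1$, and $\phi/2\le f\le2\phi$, where $\phi$ is the standard normal density.
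\item $\mathcal N$ is the normal linear model, that is, $\mathcal G$ with $f=\phi$.
\end{itemize}
A statistic $U$ has level $1-c$ over a class if $\liminf_n\inf_P P(U\ge\mu^{1+})\ge1-c$, with $P$ ranging over that class.
Because $\mu^{1+}$ is attained, this is the same as covering $\mu^1$ throughout the sensitivity model.
We call $U$ model-assisted if it has level $1-c$ over $\mathcal P$.
All $O_p$ statements are uniform over the indicated class, and we write
\[
\kappa=m/n .
\]

\section{Sample sensitivity analysis} \label{sec:sample}

In this section, suppose that $\log n\le m\le n/\log^2n$.
After discarding at most five observations, divide the data into three folds of equal even size $N$, with sample averages $\tilde E_1,\tilde E_2,\tilde E_3$.

\subsection{Sample splitting} \label{sec:ss}

Let $h=(1,X^\T)^\T$. From the first fold, compute $\hat\Sigma=\tilde E_1(Thh^\T)$ and the least squares estimator $\hat\alpha=\hat\Sigma^{-1}\tilde E_1(ThY)$.
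Let $b_0$ consist of the $m$ slopes in $\hat\alpha$. Let $\bar x$ be the average of $X$ among the untreated in that fold, and put $\tilde X=X-\bar x$.
For a sufficiently large constant $A_0$, depending only on $(K,\Lambda)$, define
\[
\hat\mu_\SS=\tilde E_3\{TY/\pi^*(X)\}+\Delta\min_{|a|\le A_0}\tilde E_3\{W\rho(Y-\tilde X^\T b_0-a)\}.
\]
This estimator is computable in polynomial time. It serves as a benchmark, with the familiar rate.

\begin{pro} \label{pro:ss}
Over $\mathcal P$, $\hat\mu_\SS\ge\mu^{1+}-O_p(n^{-1/2})$. Over $\mathcal L$, $\hat\mu_\SS-\mu^{1+}=O_p(n^{-1/2}+\kappa)$.
\end{pro}

\subsection{Frequency splitting} \label{sec:fs}

The error in $b_0$ blurs the residuals on the scale $\sqrt\kappa$. This blur can be undone at frequencies below $\omega=\kappa^{-1/2}$, so we split the loss there.
Let $\nu$ be the characteristic function of a symmetric variable $S$ with finite variance, such that $0\le\nu\le1$ and $\nu=0$ outside $[-1,1]$.
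The Parzen window is an example. Put $J(t)=\{1-\nu(t/\omega)\}/t^2$.
From $|r|=(2/\pi)\int_0^\infty(1-\cos tr)t^{-2}\dif t$, we have $\rho=\rho_\low+\rho_\high$, where
\begin{align}
\rho_\low(r)&=E\rho(r+S/\omega)=(\tau-\tfrac12)r+\frac1\pi\int_0^\infty\frac{1-\nu(t/\omega)\cos tr}{t^2}\dif t, \label{eq:low}\\
\rho_\high(r)&=-\frac1\pi\int_0^\infty\cos(tr)J(t)\dif t. \label{eq:high}
\end{align}

For the low frequencies, we remove the effect of estimating the slopes.
For observation $j$ in the second fold, let $\xi_j$ consist of the last $m$ coordinates of $\hat\Sigma^{-1}T_jh_j(Y_j-h_j^\T\hat\alpha)$, and let $\bar\xi$ be their average.
The unknown vector
\[
\bar b=b_0+E(\xi_j\mid\text{first fold})
\]
is within $O_p(\kappa)$ of the population least squares slopes, and is thus much more accurate than $b_0$.
Although we cannot compute $\bar b$, we can estimate its loss. Define
\begin{align*}
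M_t(x)&=\prod_{j=1}^N\big(1-\mi t\,x^\T\xi_j/N\big),\\
D(r,x)&=(\tau-\tfrac12)(r-x^\T\bar\xi)+\frac1\pi\int_0^\infty\frac{1-\nu(t/\omega)\Re\{\me^{\mi tr}M_t(x)\}}{t^2}\dif t .
\end{align*}
The product $M_t(x)$, of a form used by McLeish (1974), is nearly unbiased for $\me^{-\mi tx^\T(\bar b-b_0)}$.
Hence $D(r,x)$ is nearly unbiased for $\rho_\low\{r-x^\T(\bar b-b_0)\}$.

For the high frequencies, we take the worst case over a confidence set for $\bar b$.
Let $\mathcal B_0=\{b:\|b-b_0\|^2\le\kappa\log n\}$, and let $\hat b$ maximize over $\mathcal B_0$ the criterion
\begin{align}
\hat A(b)=\int_0^\infty\big|\tilde E_1\{T\me^{\mi t(Y-X^\T b)}\}\big|\,J(t)\dif t. \label{eq:crit}
\end{align}
With $\bar\xi'$ and $\bar\xi''$ the averages of $\xi_j$ over the two halves of the second fold, put
\begin{align*}
&\hat d=(b_0+\bar\xi'-\hat b)^\T(b_0+\bar\xi''-\hat b),\qquad s_n=\sqrt m\,(\log n)/n,\\
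&\mathcal B=\{b\in\mathcal B_0:\|b-\hat b\|^2\le2|\hat d|+2s_n\}.
\end{align*}
The frequency-split (FS) estimator is
\begin{align}
\hat\mu_\FS=\tilde E_3\Big\{\frac{TY}{\pi^*(X)}\Big\}+\Delta\min_{|a|\le A_0}\Big[&\tilde E_3\{WD(Y-\tilde X^\T b_0-a,\tilde X)\}\nonumber\\
&+\max_{b\in\mathcal B}\tilde E_3\{W\rho_\high(Y-\tilde X^\T b-a)\}\Big]. \label{eq:fs}
\end{align}

\begin{thm} \label{thm:upper}
Suppose that $\log n\le m\le n/\log^2n$. Over $\mathcal P$,
\[
\hat\mu_\FS\ge\mu^{1+}-O_p(n^{-1/2}).
\]
Over $\mathcal L$,
\[
\hat\mu_\FS-\mu^{1+}=O_p(r_n),\qquad r_n=n^{-1/2}+\kappa^{5/4}\log n .
\]
Hence, for a constant $C_0$ depending only on $(K,\Lambda,c)$, the bound $U=\hat\mu_\FS+C_0n^{-1/2}$ is model-assisted, and $U-\mu^{1+}=O_p(r_n)$ over $\mathcal L$.
\end{thm}

The proof is in Supplement Section \ref{sec:prf-upper}. The rate can be understood as follows.
The function $\rho_\high$ has height and width of order $\sqrt\kappa$, and hence $L_2$ norm of order $\kappa^{3/4}$.
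Its sample average is therefore accurate to about $\sqrt\kappa\cdot\kappa^{3/4}$, uniformly over the $m$ slopes.
It remains to control the variation of its expectation over $\mathcal B$.
If the error density has little fine structure, this expectation is nearly constant.
If it has much fine structure, an incorrect slope visibly damps that structure, so that (\ref{eq:crit}) locates $\beta$ and $\mathcal B$ is small.
The two effects balance for every bounded density.

The propensity score need not be known for Theorem \ref{thm:upper}.
It can be replaced by an estimator from the first fold that satisfies Assumption \ref{ass:basic}(i) and has $L_2$ error $O_p(n^{-1/2})$,
as in a correct parametric model of fixed dimension.

\section{Limits of sensitivity analysis} \label{sec:limits}

Our lower bounds require validity only over the small class $\mathcal G$. They therefore apply to every model-assisted bound.
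They also apply to every bound that is valid whenever the linear quantile and mean models are correct, with error density close to normal as in $\mathcal G$.
In $\mathcal G$, the relaxed population bound of Tan (2022) equals the sharp bound, and
\begin{align}
\mu^{1+}=\mu(f):=\int yf(y)\dif y+\frac\Delta2\min_t\ell_f(t),\qquad \ell_f(t)=\int\rho(y-t)f(y)\dif y . \label{eq:muf}
\end{align}
This does not depend on $\beta$. Let $q>0$ be the $\tau$-quantile of $\phi$.

\subsection{Statistical limit}

\begin{thm} \label{thm:stat}
Suppose that $m\to\infty$ and $m\le n/24$. There is a constant $c_1>0$, depending only on $\Lambda$, such that the following hold with $d_n=c_1\kappa^{5/4}/\log n$.
\begin{itemize}
\item[(i)] If $U$ has level $1-c$ over $\mathcal G$, then $\limsup_n\inf_{P\in\mathcal N}P(U<\mu^{1+}+d_n)\le c$.
\item[(ii)] Every estimator $\hat\mu$ satisfies $\liminf_n\sup_{P\in\mathcal G}P(|\hat\mu-\mu^{1+}|\ge d_n/2)\ge1/2$.
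\end{itemize}
\end{thm}

The term $n^{-1/2}$ is unavoidable in $\mathcal L$ because the intercept is unknown.
Theorems \ref{thm:upper} and \ref{thm:stat} thus determine the optimal rate within a factor $\log^2n$, for both confidence bounds and point estimation.
When $m$ is proportional to $n$, Theorem \ref{thm:stat} shows that no correction achieves an error of smaller order than $1/\log n$.

The proof adds a short, oscillating perturbation to $\phi$ near $q$.
Its frequency is high enough to be erased by the uncertainty about $\beta$.
Its $\chi^2$ divergence is of order $m/n$, which is too small to be found by a search over $m$ slopes.

\subsection{Computational limit}

A perturbation of the same frequency but constant amplitude changes the sharp bound by nearly $m/n$.
Theorem \ref{thm:upper} implies that it can be detected whenever this change exceeds $r_n$ in order.
We now show that detection is intractable, under the following standard conjecture.

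\begin{ass} \label{ass:lattice}
No polynomial-time quantum algorithm approximates the length of the shortest nonzero vector of every $k$-dimensional lattice within a factor polynomial in $k$.
\end{ass}

A polynomial-time method may be randomized, and reads the data to polynomially many digits. We take $\Lambda$ and the exponent $\gamma$ below to be rational.

\begin{thm} \label{thm:comp}
Suppose that Assumption \ref{ass:lattice} holds. Let $m=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and let $\delta>0$.
\begin{itemize}
\item[(i)] No polynomial-time $U$ with level $1-c$ over $\mathcal G$ satisfies
\[
\liminf_n\inf_{P\in\mathcal N}P(U\le\mu^{1+}+\kappa n^{-\delta})>c .
\]
\item[(ii)] No polynomial-time $\hat\mu$ satisfies $\liminf_n\inf_{P\in\mathcal G}P(|\hat\mu-\mu^{1+}|\le\kappa n^{-\delta})>1/2$.
\end{itemize}
\end{thm}

The reduction has a causal interpretation. It turns a CLWE instance into a study in which $Y^1$ follows a normal linear model.
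If the instance is pure noise, treatment is assigned by a fair coin.
Otherwise, treatment depends on the outcome error through a bounded periodic function, while the propensity score remains $1/2$.
The sharp bounds of the two studies differ by nearly $m/n$.

Combining Proposition \ref{pro:ss} with Theorems \ref{thm:upper}--\ref{thm:comp} gives the two thresholds.

\begin{cor}
Let $m=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$. Consider model-assisted bounds with $U-\mu^{1+}=O_p(n^{-1/2})$.
\begin{itemize}
\item[(i)] If $\gamma\le1/2$, this rate is attained over $\mathcal L$ in polynomial time.
\item[(ii)] If $1/2<\gamma<3/5$, it is attained over $\mathcal L$. Under Assumption \ref{ass:lattice}, it is not attainable in polynomial time, even over $\mathcal N$.
\item[(iii)] If $\gamma>3/5$, it is not attainable by any method, even over $\mathcal N$.
\end{itemize}
\end{cor}

\section{Further discussion}

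Part (i) of each lower bound concerns data with normal errors.
Oscillating densities enter only because a valid method must allow for them.
A bias correction that assumes a smooth error density is not ruled out, but it cannot improve on these rates and remain model-assisted.
The lower bounds also apply to sparse models with $m$ active regressors, even when the active set is known, since irrelevant regressors can be appended to the data.

Several questions remain open. We have not determined the exact logarithmic factor, and the margin $C_0n^{-1/2}$ is not an efficient Wald margin.
The validity in Theorem \ref{thm:upper} needs no outcome model, but its rate is proved only for location models.
Theorems \ref{thm:stat} and \ref{thm:comp} apply to the larger heteroscedastic linear quantile model, where we do not know whether the exponent $5/4$ is attainable.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}\small
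\item Anderson, T.W. (2003) {\em An Introduction to Multivariate Statistical Analysis} (3rd edition), Wiley.
\item Berger, R.L. and Boos, D.D. (1994) P values maximized over a confidence set for the nuisance parameter, {\em Journal of the American Statistical Association}, 89, 1012-1016.
\item Berthet, Q. and Rigollet, P. (2013) Complexity theoretic lower bounds for sparse principal component detection, {\em Conference on Learning Theory}.
\item Billingsley, P. (1999) {\em Convergence of Probability Measures} (2nd edition), Wiley.
\item Boushehrian, A., Badri, M.R., Akbari, S., and Kiyavash, N. (2026) Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models, arXiv:2604.12802.
\item Bousquet, O. (2002) A Bennett concentration inequality and its application to suprema of empirical processes, {\em Comptes Rendus Math\'ematique}, 334, 495-500.
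\item Bruna, J., Regev, O., Song, M.J., and Tang, Y. (2021) Continuous LWE, {\em Symposium on Theory of Computing}.
\item Cai, T.T. and Low, M.G. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, {\em Annals of Statistics}, 39, 1012-1041.
\item Cattaneo, M.D., Jansson, M., and Ma, X. (2019) Two-step estimation and inference with possibly many included covariates, {\em Review of Economic Studies}, 86, 1095-1122.
\item Chambers, R.L. and Heathcote, C.R. (1981) On the estimation of slope and the identification of outliers in linear regression, {\em Biometrika}, 68, 21-33.
\item Dasgupta, S. and Gupta, A. (2003) An elementary proof of a theorem of Johnson and Lindenstrauss, {\em Random Structures and Algorithms}, 22, 60-65.
\item Davidson, K.R. and Szarek, S.J. (2001) Local operator theory, random matrices and Banach spaces, in {\em Handbook of the Geometry of Banach Spaces}, Vol.~1, 317-366.
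\item Diakonikolas, I., Gao, C., Kane, D.M., Lafferty, J., and Pensia, A. (2025) Information-computation tradeoffs for noiseless linear regression with oblivious contamination, {\em Advances in Neural Information Processing Systems}.
\item Diakonikolas, I., Kane, D.M., Manurangsi, P., and Ren, L. (2022) Cryptographic hardness of learning halfspaces with Massart noise, {\em Advances in Neural Information Processing Systems}.
\item Dorn, J. and Guo, K. (2023) Sharp sensitivity analysis for inverse propensity weighting via quantile balancing, {\em Journal of the American Statistical Association}, 118, 2645-2657.
\item Dorn, J., Guo, K., and Kallus, N. (2021) Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding, arXiv:2112.11449.
\item El Karoui, N. and Purdom, E. (2018) Can we trust the bootstrap in high-dimensions? The case of linear models, {\em Journal of Machine Learning Research}, 19, 1-66.
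\item Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022) Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures, {\em Symposium on Foundations of Computer Science}.
\item Ji, W., Lei, L., and Spector, A. (2023) Model-agnostic covariate-assisted inference on partially identified causal effects, arXiv:2310.08115.
\item Kim, D., Lee, D., Seo, J., and Song, Y. (2023) Toward practical lattice-based proof of knowledge from Hint-MLWE, {\em CRYPTO}.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function, {\em Probability Theory and Related Fields}, 113, 221-253.
\item Mammen, E. (1996) Empirical process of residuals for high-dimensional linear models, {\em Annals of Statistics}, 24, 307-335.
\item McLeish, D.L. (1974) Dependent central limit theorems and invariance principles, {\em Annals of Probability}, 2, 620-628.
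\item Robins, J.M. and van der Vaart, A.W. (2006) Adaptive nonparametric confidence sets, {\em Annals of Statistics}, 34, 229-253.
\item Stein, E.M. and Weiss, G. (1971) {\em Introduction to Fourier Analysis on Euclidean Spaces}, Princeton University Press.
\item Tan, Z. (2006) A distributional approach for causal inference using propensity scores, {\em Journal of the American Statistical Association}, 101, 1619-1637.
\item Tan, Z. (2022) Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation, arXiv:2209.11383.
\item Tiegel, S. (2023) Hardness of agnostically learning halfspaces from worst-case lattice problems, {\em Conference on Learning Theory}.
\item Vershynin, R. (2018) {\em High-Dimensional Probability}, Cambridge University Press.
\end{description}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{pro}{0}
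\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}
\renewcommand{\thepro}{S\arabic{pro}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details}

The letter $C$ denotes constants depending only on $(K,\Lambda)$ and the fixed function $\nu$.
The phrase ``with high probability'' means with probability tending to one, uniformly over the class considered.
We set $Y=0$ when $T=0$.

\subsection{Preliminaries and proof of Proposition \ref{pro:ss}}

Letting $v\to0$ in Assumption \ref{ass:basic}(iii) gives $\mathrm{cov}(X|T=1)\succeq2K^{-1}I$.
Together with conditions (i) and (ii), this places the eigenvalues of $\Sigma=E(Thh^\T)$ in $[C^{-1},C]$.
Let $\alpha^*=\Sigma^{-1}E(ThY)$, so that $\|\alpha^*\|\le C$. Denote its slopes by $\beta$, which agrees with the notation in $\mathcal L$.

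Sub-Gaussian covariance estimation gives $\|\hat\Sigma-\Sigma\|=O_p(\sqrt\kappa)$ (Vershynin 2018, Theorem 4.7.1).
A variance calculation gives $\|\tilde E_1\{Th(Y-h^\T\alpha^*)\}\|=O_p(\sqrt\kappa)$, and hence $\|\hat\alpha-\alpha^*\|=O_p(\sqrt\kappa)$.
The vector $\bar b-\beta$ consists of the last $m$ coordinates of $(I-\hat\Sigma^{-1}\Sigma)(\hat\alpha-\alpha^*)$.
From now through Section \ref{sec:prf-upper}, expectations hold the first fold fixed.
Since $E(W\tilde X)=P(T=0)\{E(X|T=0)-\bar x\}$, we obtain
\begin{align}
\|b_0-\beta\|=O_p(\sqrt\kappa),\qquad\|\bar b-\beta\|=O_p(\kappa),\qquad\|E(W\tilde X)\|=O_p(\sqrt\kappa). \label{eq:pilot}
\end{align}
With high probability, $\beta$ and $\bar b$ belong to $\mathcal B_0$, and $\hat\Sigma^{-1}$, $\hat\alpha$, $\bar x$, and all members of $\mathcal B_0$ have norms at most $C$.
We work on this event. Then $v^\T\xi_j$ is a product of two sub-Gaussian variables, so that
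\begin{align}
E(v^\T\xi_j)^4\le C\|v\|^4,\qquad V:=\mathrm{cov}(\xi_j)\preceq CI. \label{eq:xi}
\end{align}

Let $L(b,a)=E\{W\rho(Y-\tilde X^\T b-a)\}$, and let $\tilde L(b,a)$ be its version with $\tilde E_3$.
By (\ref{eq:sharp}), $L(b,a)\ge L^*$.
Using $\rho(r-a)=\rho(r)+\int_0^a\{1(r<s)-\tau\}\dif s$ and bounding variances under the integral, we have
\begin{align}
\sup_{|a|\le A_0}|\tilde L(b,a)-L(b,a)|=O_p(n^{-1/2}),\qquad b\in\{b_0,\bar b\}. \label{eq:oracle}
\end{align}
In $\mathcal L$, let $q_f$ be the $\tau$-quantile of $f$ and put $a^*=q_f+\bar x^\T\beta$. We choose $A_0$ large enough that $|a^*|\le A_0$.
Then $L(\beta,a^*)=L^*$. The function $s\mapsto\int\rho(y-q_f+s)f(y)\dif y$ has a $K$-Lipschitz derivative that vanishes at zero. Hence
\begin{align}
L(b,a^*)\le L^*+C\|b-\beta\|^2 . \label{eq:quad}
\end{align}
Finally, $(\tilde E_3-E)\{TY/\pi^*(X)\}=O_p(n^{-1/2})$.
Proposition \ref{pro:ss} follows from (\ref{eq:pilot}), (\ref{eq:oracle}), and (\ref{eq:quad}) with $b=b_0$.

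\subsection{Proof of Theorem \ref{thm:upper}} \label{sec:prf-upper}

The proof uses three lemmas. The first two need no outcome model.

\begin{lem} \label{lem:low}
Over $\mathcal P$,
\[
\sup_{a\in\bbR}\Big|\tilde E_3\big[W\{D(Y-\tilde X^\T b_0-a,\tilde X)-\rho_\low(Y-\tilde X^\T\bar b-a)\}\big]\Big|=O_p(n^{-1/2}).
\]
\end{lem}

\begin{proof}
With high probability, $\|\tilde E_3(\tilde X\tilde X^\T)\|\le C$ and $\|\tilde X_i\|^2\le Cm$ throughout the third fold.
The latter follows from a $1/2$-net of the sphere, sub-Gaussian tails, and $m\ge\log n$.
We may therefore replace $W$ by $W1\{\|\tilde X\|^2\le Cm\}$.

Fix $x$ with $\|x\|^2\le Cm$, and $0\le t\le\omega$. Put $u=x^\T(\bar b-b_0)$, $\lambda=1-\mi tu/N$, and $\zeta_j=\xi_j-E\xi_j$, with average $\bar\zeta$.
Since $\omega^2m/N\le C$, we have $t^2u^2/N\le C$ and $1\le|\lambda|^N\le C$. Expanding the product gives
\[
M_t(x)=\lambda^N-\mi t\lambda^{N-1}x^\T\bar\zeta+H_t(x),\qquad
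H_t(x)=\sum_{|I|\ge2}\lambda^{N-|I|}\prod_{j\in I}\Big(\frac{-\mi t\,x^\T\zeta_j}{N}\Big),
\]
where $I$ ranges over subsets of the second fold. Define $R_t(x)$ by
\[
M_t(x)=\me^{-\mi tu}(1-\mi t\,x^\T\bar\zeta)+R_t(x)+H_t(x).
\]
Substitution into $D$ and comparison with (\ref{eq:low}) give
\begin{align}
D(r,x)-\rho_\low(r-u)=-\rho_\low'(r-u)\,x^\T\bar\zeta-\frac1\pi\int_0^\omega\frac{\nu(t/\omega)}{t^2}\Re\big[\me^{\mi tr}\{R_t(x)+H_t(x)\}\big]\dif t. \label{eq:three}
\end{align}
We bound the weighted averages of the three terms. In the integral, the offset $a$ contributes only the factor $\me^{-\mi ta}$, so bounds on moduli are uniform in $a$.

For $R_t$, we have $|\lambda^N-\me^{-\mi tu}|\le CN|\lambda-\me^{-\mi tu/N}|\le Ct^2u^2/N$ and $|\lambda^{N-1}-\lambda^N|\le Ct|u|/N$.
Also $E|x^\T\bar\zeta|\le C/\omega$ by (\ref{eq:xi}). Thus $E|R_t(x)|\le Ct^2(1+u^2)/N$.
Because $E\{\tilde X^\T(\bar b-b_0)\}^2\le C$, this term contributes $O_p(\omega/N)=O_p(n^{-1/2})$.

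For $H_t$, terms indexed by different subsets are uncorrelated. For two points $x,y$ of squared norms at most $Cm$, we have $t^2|x^\T Vy|/N\le C$, and hence
\[
\big|E\{H_t(x)\overline{H_t(y)}\}\big|\le C\sum_{s\ge2}\binom Ns\Big(\frac{t^2|x^\T Vy|}{N^2}\Big)^s\le\frac{Ct^4(x^\T Vy)^2}{N^2}.
\]
Now $E(\tilde X_i^\T V\tilde X_{i'})^2\le Cm$ for $i\ne i'$, and the truncated diagonal terms are at most $Cm^2$. Therefore
\[
E\big|\tilde E_3\{W\me^{\mi t(Y-\tilde X^\T b_0)}H_t(\tilde X)\}\big|^2\le Ct^4(m+m^2/N)/N^2\le Ct^4m/N^2 .
\]
This term contributes $O_p(\omega\sqrt m/N)=O_p(n^{-1/2})$.

For the linear term, condition also on the third fold and order it by $Y_i-\tilde X_i^\T\bar b$.
Let $g_k=N^{-1}\sum_{i\le k}W_i\tilde X_i$.
By (\ref{eq:low}), $\rho_\low'$ is a mixture of the step functions $\tau-1(\cdot<s)$. The contribution is thus at most $2\max_k|g_k^\T\bar\zeta|$, for every $a$.
The Cauchy--Schwarz inequality gives $\|g_l-g_k\|^2\le C(l-k)/N$ for $k<l$. By (\ref{eq:xi}),
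\[
E\{\sqrt N(g_l-g_k)^\T\bar\zeta\}^4\le C\{(l-k)/N\}^2 .
\]
The maximal inequality for partial sums (Billingsley 1999, Theorem 10.2) turns this bound into
$P(\sqrt N\max_k|g_k^\T\bar\zeta|\ge z)\le Cz^{-4}$. This completes the proof.
\end{proof}

\begin{lem} \label{lem:ball}
Over $\mathcal P$, with high probability, $\bar b\in\mathcal B$ and every $b\in\mathcal B$ satisfies
\[
\|b-\beta\|^2\le C\big(\|\hat b-\beta\|^2+\|\bar b-\beta\|^2+s_n\big).
\]
\end{lem}

\begin{proof}
The vector $\hat b$ depends only on the first fold. Hence $\hat d$ has mean $d=\|\bar b-\hat b\|^2$ and, by (\ref{eq:xi}), variance at most $C(d/N+m/N^2)$.
Since $(d/2+s_n)^2\ge ds_n+s_n^2$, Chebyshev's inequality gives $|\hat d-d|\le d/2+s_n$ with high probability.
Then $d\le2|\hat d|+2s_n\le3d+4s_n$. Both claims follow, the second by the triangle inequality.
\end{proof}

Because $0\le J(t)\le\min(t^{-2},C\omega^{-2})$, we have, with integrals over $(0,\infty)$,
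\begin{align}
\int J\le C\omega^{-1},\qquad\int J^2\le C\omega^{-3},\qquad\int t^2J^2\le C\omega^{-1},\qquad\int t^{1/2}J\le C. \label{eq:J}
\end{align}

\begin{lem} \label{lem:unif}
Let $(W^\circ,\tilde E)$ be either $(T,\tilde E_1)$ or $(W,\tilde E_3)$, and define
\[
Z(b)=\int_0^\infty\big|(\tilde E-E)\{W^\circ\me^{\mi t(Y-X^\T b)}\}\big|J(t)\dif t ,
\]
where $E$ refers to a new observation. Over $\mathcal L$, $\sup_{\|b\|\le C}Z(b)=O_p(r_n)$.
\end{lem}

\begin{proof}
For fixed $b$, $Z(b)=\sup_s(\tilde E-E)\{W^\circ g_s(Y-X^\T b)\}$. Here $g_s(r)=\Re\int s(t)\me^{\mi tr}J(t)\dif t$,
and $s$ ranges over a countable, $L_1(J)$-dense set of complex functions with $|s|\le1$.
By (\ref{eq:J}) and Plancherel's identity, $|g_s|\le C/\omega$ and $\int g_s^2\le C\omega^{-3}$.
Given $T=1$, the variable $Y-X^\T b$ has a density at most $K$. Each summand therefore has variance at most $C\omega^{-3}$.
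Bounding the variance at each $t$ shows that $Z(b)$ has mean at most $CN^{-1/2}/\omega$.
By Bousquet's (2002) inequality, with probability at least $1-\me^{-z}$,
\[
Z(b)\le C\big\{N^{-1/2}\omega^{-1}+(z\omega^{-3}/N)^{1/2}+z/(N\omega)\big\}.
\]
Take a union bound over an $n^{-4}$-net of the ball, with $z=Cm\log n$. The right side is then at most $Cr_n$.
Finally, $|\me^{\mi x}-1|\le2|x|^{1/2}$ and (\ref{eq:J}) give
$|Z(b)-Z(b')|\le C\|b-b'\|^{1/2}(\tilde E+E)\|X\|^{1/2}$. The discretization error is thus $O_p(m^{1/4}n^{-2})$.
\end{proof}

We now prove the theorem. By Lemma \ref{lem:low} and (\ref{eq:oracle}), the square bracket in (\ref{eq:fs}) equals
\begin{align}
L(\bar b,a)+\Omega(a)+O_p(n^{-1/2}), \label{eq:bracket}
\end{align}
uniformly in $|a|\le A_0$, where
\[
\Omega(a)=\max_{b\in\mathcal B}\tilde E_3\{W\rho_\high(Y-\tilde X^\T b-a)\}-\tilde E_3\{W\rho_\high(Y-\tilde X^\T\bar b-a)\}.
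\]
With high probability $\bar b\in\mathcal B$, so that $\Omega(a)\ge0$. Since $L(\bar b,a)\ge L^*$, the first assertion follows.

For the second assertion, take $a=a^*$ in (\ref{eq:bracket}). By (\ref{eq:pilot}) and (\ref{eq:quad}), $L(\bar b,a^*)\le L^*+O_p(\kappa^2)$.
It remains to show that $\Omega(a^*)=O_p(r_n)$.
Let $\varphi$ be the characteristic function of $f$, so that $\int|\varphi|^2\le2\pi K$. For $v\ge0$, define
\[
\Psi(v)=\int_0^\infty|\varphi(t)|\min(1,t^2v)J(t)\dif t .
\]
This function is nondecreasing and subadditive. The Cauchy--Schwarz inequality and $J\le t^{-2}$ give $\Psi(v)\le Cv^{3/4}$.

First, $\Psi$ is controlled by the criterion (\ref{eq:crit}). Its population version is
\[
A(b)=P(T=1)\int_0^\infty|\varphi(t)|\,\big|E\{\me^{\mi tX^\T(\beta-b)}|T=1\}\big|J(t)\dif t .
\]
Assumption \ref{ass:basic}(iii) gives $\Psi(\|b-\beta\|^2)\le C\{A(\beta)-A(b)\}$.
Since $\hat A(\hat b)\ge\hat A(\beta)$ and $|\hat A-A|\le Z$, Lemma \ref{lem:unif} yields $\Psi(\|\hat b-\beta\|^2)=O_p(r_n)$.
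By Lemma \ref{lem:ball} and (\ref{eq:pilot}),
\begin{align}
\sup_{b\in\mathcal B}\Psi(\|b-\beta\|^2)=O_p(r_n+\kappa^{3/2}+s_n^{3/4})=O_p(r_n). \label{eq:Psi}
\end{align}
For the last step, note that $s_n^{3/4}$ is at most $n^{-1/40}\log n$ times $n^{-1/2}$ when $m\le n^{3/5}$, and at most the same factor times $\kappa^{5/4}$ when $m\ge n^{3/5}$.

Second, $\Psi$ controls the high-frequency loss. Taylor's inequality gives, for $v\in\bbR^m$,
\[
\big|E\{W(\me^{\mi t\tilde X^\T v}-1)\}\big|\le t\|E(W\tilde X)\|\,\|v\|+C\min(1,t^2\|v\|^2).
\]
In the treated group, $Y-\tilde X^\T b-a^*=\varepsilon-q_f+\tilde X^\T(\beta-b)$, with $\varepsilon$ independent of $X$. Hence (\ref{eq:high}) gives
\begin{align*}
&\big|E[W\{\rho_\high(Y-\tilde X^\T b-a^*)-\rho_\high(Y-\tilde X^\T\beta-a^*)\}]\big|\\
&\qquad\le C\Psi(\|b-\beta\|^2)+\|E(W\tilde X)\|\,\|b-\beta\|\int_0^\infty|\varphi(t)|\,tJ(t)\dif t .
\end{align*}
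The last integral is at most $C\omega^{-1/2}=C\kappa^{1/4}$ by (\ref{eq:J}). For $b\in\mathcal B_0$, its coefficient is $O_p(\kappa\sqrt{\log n})$.
Together with (\ref{eq:Psi}), the right side is $O_p(r_n)$ uniformly over $\mathcal B$, which contains $\bar b$.
By (\ref{eq:high}) and Lemma \ref{lem:unif}, replacing $E$ by $\tilde E_3$ adds only $O_p(r_n)$.
Thus $\Omega(a^*)=O_p(r_n)$, and the theorem follows.

Finally, suppose that $\pi^*$ is replaced by an estimator as described after Theorem \ref{thm:upper}.
By the Cauchy--Schwarz inequality, $E\{TY/\pi^*(X)\}$, $L(b,a)$ for bounded $(b,a)$, and $E(W\tilde X)$ each change by $O_p(n^{-1/2})$.
All other steps use only that $W$ is $T$ times a bounded nonnegative function of $X$ determined by the first fold. The conclusions are therefore unchanged.

\subsection{Proof of Theorem \ref{thm:stat}}

A standard complex normal vector is $Z=(Z_1+\mi Z_2)/\sqrt2$, where $Z_1,Z_2$ are independent $\N(0,I)$.
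For complex vectors, $z^\T z$ involves no conjugation.

\begin{lem} \label{lem:proj}
Let $2\le d<n$. Let $Q$ project onto a uniformly distributed $d$-dimensional subspace of $\bbR^n$,
let $Z$ be standard complex normal in $\mathbb C^n$, and let $\Theta\sim\mathrm{Beta}(d/2,(n-d)/2)$, all independent.
For every entire function $p$,
\[
E|p(QZ)|^2\le E|p(\Theta^{1/4}Z)|^2 .
\]
\end{lem}

\begin{proof}
Averaging over $z\mapsto\me^{\mi\theta}z$ shows that the homogeneous components of $p$ contribute additively to each side.
A homogeneous polynomial of degree $k$ is a sum of terms $(z^\T z)^jH(z)$, where $H$ is harmonic and homogeneous of degree $l=k-2j$
(Stein \& Weiss 1971, Chapter IV).
The laws of $QZ$ and $Z$ are invariant under real orthogonal matrices,
and harmonic polynomials of different degrees form inequivalent irreducible representations of the orthogonal group.
By Schur orthogonality, these terms also contribute additively. It suffices to treat one of them.

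Let $O$ be a uniform orthogonal matrix, and let $\{H_i\}$ be a real orthonormal basis of the spherical harmonics of degree $l$.
By Schur orthogonality, $E|H(Oz)|^2$ is proportional to $\sum_i|H_i(z)|^2$.
Let $t_1,\ldots,t_{\lfloor l/2\rfloor}\in(0,1)$ be the positive zeros of the Gegenbauer polynomial of degree $l$ for the sphere in $\bbR^n$.
The addition formula states that, for real $x,y$, the sum $\sum_iH_i(x)H_i(y)$ is a positive multiple of
\[
(x^\T y)^{l-2\lfloor l/2\rfloor}\prod_{i}\{(x^\T y)^2-t_i^2(x^\T x)(y^\T y)\}.
\]
This polynomial identity also holds at $x=z$ and $y=\bar z$. With $u=|z^\T z|^2/\|z\|^4\in[0,1]$, we obtain
\[
E|p(Oz)|^2=C_p\|z\|^{2k}u^j\psi(u),\qquad\psi(u)=\prod_i(1-t_i^2u),
\]
where $C_p$ does not depend on $z$. The function $\psi$ is positive and nonincreasing.

For $z=QZ$, the pair $(\|z\|^2,u)$ is distributed as for a standard complex normal vector in $\mathbb C^d$.
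Its components are independent, with laws $\mathrm{Gamma}(d)$ and $\mathrm{Beta}(1,(d-1)/2)$.
Indeed, $1-u$ is the sphericity criterion of a $2\times2$ Wishart matrix with $d$ degrees of freedom (Anderson 2003, Section 10.7).
For $z=Z$, replace $d$ by $n$.
Tilting the law of $u$ by $u^j$ gives $\mathrm{Beta}(j+1,(d-1)/2)$, which decreases stochastically in $d$.
The tilted mean of $\psi$ is therefore no larger for $d$ than for $n$. The Gamma and Beta moment formulas give
\[
\frac{E|p(QZ)|^2}{E|p(Z)|^2}\le\prod_{0\le i<k}\frac{d+i}{n+i}\prod_{\substack{0\le i<2j\\ i\text{ odd}}}\frac{n+i}{d+i}
\le\prod_{\substack{0\le i<k\\ i\text{ even}}}\frac{d+i}{n+i}=E\Theta^{\lceil k/2\rceil}\le E\Theta^{k/2}.
\]
This is the claim for a homogeneous polynomial of degree $k$.
\end{proof}

For a density $f$ with $f/\phi$ bounded, and $0\le\varrho\le1$, let $\Gamma(\varrho)$ be the $\chi^2$ divergence from $\phi$ of the law of
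$\sqrt\varrho\,\varepsilon+\sqrt{1-\varrho}\,e$, where $\varepsilon\sim f$ and $e\sim\phi$ are independent.
By Mehler's formula, $\Gamma(\varrho)=\sum_{k\ge1}\varrho^kf_k^2$, where the $f_k$ are the normalized Hermite coefficients of $f/\phi$.
In particular, $\Gamma$ is nondecreasing.

\begin{lem} \label{lem:chi}
Let $Q$ and $\Theta$ be as in Lemma \ref{lem:proj}. Let $y=\varepsilon+(I-Q)e$, where $e\sim\N(0,I_n)$ is independent of $\varepsilon$.
Let $\chi^2(Q)$ be the $\chi^2$ divergence, given $Q$, of the law of $y$ under $\varepsilon\sim f^{\otimes n}$ from that under $\varepsilon\sim\phi^{\otimes n}$. Then
\[
1+E\chi^2(Q)\le E\{1+\Gamma(\varrho)\}^n,\qquad\varrho=(1+\sqrt\Theta)/2 .
\]
\end{lem}

\begin{proof}
Take $\varepsilon\sim\N(0,I)$ and let $G(\varepsilon)=\prod_i(f/\phi)(\varepsilon_i)$. The likelihood ratio is $E\{G(\varepsilon)|y\}$.
Thus $1+\chi^2(Q)=E\{G(\varepsilon)G(\varepsilon')\}$, where $\varepsilon$ and $\varepsilon'$ are conditionally independent copies given $y$.
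They are jointly normal, with identity covariances and cross-covariance $R=(2I-Q)^{-1}=(I+Q)/2$.

Let $p(z)=E\{G(\varepsilon)\exp(z^\T\varepsilon-z^\T z/2)\}$ be the Segal--Bargmann transform of $G$.
In any orthonormal coordinates, this transform sends Hermite polynomials to monomials with the same norms under the law of $Z$.
Mehler's formula in an eigenbasis of $R$ then gives $E\{G(\varepsilon)G(\varepsilon')\}=E|p(R^{1/2}Z)|^2$.

Given $Q$, the vector $R^{1/2}Z$ has the law of $(Z'+QZ)/\sqrt2$, with $Z'$ an independent copy of $Z$.
Apply Lemma \ref{lem:proj} to $z\mapsto p\{(Z'+z)/\sqrt2\}$, conditionally on $Z'$. This gives
\[
1+E\chi^2(Q)\le E\big|p\{(Z'+\Theta^{1/4}Z)/\sqrt2\}\big|^2=E|p(\sqrt\varrho\,Z)|^2 .
\]
Since $p$ is a product over coordinates, the right side is $E\{1+\Gamma(\varrho)\}^n$.
\end{proof}

Next, we construct the perturbation. In the rest of this section, redefine $\omega^2=34\kappa^{-1}\log n$. For a small constant $c_0>0$, put
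\[
\eta=c_0\kappa^{1/4}\omega^{-2},\qquad B(x)=\eta\exp\Big\{-\frac{(x-q)^2}{2\kappa}+\mi\omega(x-q)\Big\},\qquad f=\phi+\Re B''.
\]

\begin{lem} \label{lem:bump}
If $c_0$ is small enough, then $f$ is a density with $\phi/2\le f\le2\phi$, and
\[
\mu(f)=\mu(\phi)+\Delta\eta/2,\qquad\Gamma(1)\le\kappa/8,\qquad\Gamma(1-\kappa/16)\le n^{-2}.
\]
\end{lem}

\begin{proof}
We have $B''(x)=B(x)[\{\mi\omega-(x-q)/\kappa\}^2-1/\kappa]$ and $\omega^2\ge1/\kappa$. For real $x$ and $0\le v\le\omega\kappa$, it follows that
\begin{align}
|B''(x+\mi v)|\le Cc_0\kappa^{1/4}\me^{-(x-q)^2/(4\kappa)}\,\me^{v^2/(2\kappa)-\omega v}\le\tfrac12\phi(x)\,\me^{v^2/(2\kappa)-\omega v}. \label{eq:B}
\end{align}
The second inequality uses $\kappa\le1/24$ and $x^2/2\le(x-q)^2+q^2$.
Taking $v=0$ gives the bounds on $f$, and also $\Gamma(1)\le\int|B''|^2/\phi\le Cc_0^2\kappa\le\kappa/8$.

Integration by parts shows that $f$ has total mass one and mean zero, and that $\ell_f=\ell_\phi+\Re B$.
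The function $\ell_f$ is convex and its derivative vanishes at $q$. Its minimum is therefore $\ell_\phi(q)+\eta$, which gives the formula for $\mu(f)$.

Let $\varrho=1-\kappa/16$, and let $\phi_*$ be the $\N(0,\kappa/16)$ density.
The density of $\sqrt\varrho\,\varepsilon+\sqrt{1-\varrho}\,e$ differs from $\phi(y)$ by $\Re\int B''(x)\phi_*(y-\sqrt\varrho\,x)\dif x$.
Shift the contour from $x$ to $x+\mi v$, with $v=\omega\kappa/17$. The modulus of $\phi_*$ increases by at most the factor $\me^{8v^2/\kappa}$.
By (\ref{eq:B}), the absolute difference is at most
\[
\me^{17v^2/(2\kappa)-\omega v}\int\phi(x)\phi_*(y-\sqrt\varrho\,x)\dif x=\me^{-\omega^2\kappa/34}\phi(y)=\phi(y)/n .
\]
This gives the last inequality.
\end{proof}

We now prove the theorem. Let $\bar P_0$ and $\bar P_1$ be the laws of the sample with $X\sim\N(0,I)$, $\pi^*\equiv1/2$, and error densities $\phi$ and $f$, respectively,
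each mixed over $\beta\sim\N(0,12I/n)$.
Since $12m/n\le1/2$ and $m\to\infty$, we have $\|\beta\|\le1$ with high probability.
Up to $o(1)$ in total variation, $\bar P_0$ and $\bar P_1$ are therefore mixtures over $\mathcal N$ and $\mathcal G$.

The treatments and covariates have the same law under both mixtures.
Condition on the treatments, with $n_1\ge n/3$ treated units, which holds with high probability.
Let $\mathbf X$ be the $n_1\times m$ treated design matrix, and let $I-Q$ project onto its column space. Then $Q$ is a uniform projection of rank $n_1-m$.
The singular values of $\mathbf X$ lie within $\sqrt m+t$ of $\sqrt{n_1}$ with probability at least $1-2\me^{-t^2/2}$ (Davidson \& Szarek 2001).
As $m\le n_1/8$, we have $\mathbf X^\T\mathbf X\succeq n_1I/4$ with high probability.
On that event, $(12/n)\mathbf X\mathbf X^\T\succeq I-Q$.
Given $\mathbf X$, the treated outcomes can then be generated by adding independent normal noise to $\varepsilon+(I-Q)e$, in the same way under both mixtures.
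Their total variation distance is thus at most $\{\chi^2(Q)\}^{1/2}$.

Apply Lemma \ref{lem:chi} in dimension $n_1$. Here $1-\Theta\sim\mathrm{Beta}(m/2,(n_1-m)/2)$, and Dasgupta \& Gupta (2003, Lemma 2.2) give
\[
P\{1-\Theta\le m/(4n_1)\}\le\exp\{(m/2)(3/4-\log4)\}\le\me^{-m/4}.
\]
Outside this event, $1-\varrho\ge(1-\Theta)/4\ge\kappa/16$. By Lemma \ref{lem:bump},
\[
1+E\chi^2(Q)\le\me^{n\Gamma(1-\kappa/16)}+\me^{n\Gamma(1)-m/4}\le\me^{1/n}+\me^{-m/8}\to1 .
\]
Hence the total variation distance between $\bar P_0$ and $\bar P_1$ tends to zero.

Set $d_n=\Delta\eta/2=(\Delta c_0/68)\kappa^{5/4}/\log n$. If $U$ has level $1-c$ over $\mathcal G$, then
\[
\bar P_0\{U<\mu(\phi)+d_n\}\le\bar P_1\{U<\mu(f)\}+o(1)\le c+o(1),
\]
which proves (i). The events $\{|\hat\mu-\mu(\phi)|<d_n/2\}$ and $\{|\hat\mu-\mu(f)|<d_n/2\}$ are disjoint.
Their probabilities under $\bar P_0$ and $\bar P_1$, respectively, sum to at most $1+o(1)$. This proves (ii).

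\subsection{Proof of Theorem \ref{thm:comp}}

We use the main result of Bruna et al.~(2021), with their noise parameter equal to $1/2$ and their frequency parameter equal to $2\sqrt k$.
We rescale it to standard normal covariates and angles modulo $2\pi$.

\begin{pro}[Bruna et al.~2021] \label{pro:clwe}
Let $g=\sqrt{8\pi k}$. Consider polynomially many independent pairs $(x_i,\vartheta_i)$ with $x_i\sim\N(0,I_k)$.
In the null case, $\vartheta_i$ is uniform on $[0,2\pi)$ and independent of $x_i$. In the planted case,
\[
\vartheta_i=g\,x_i^\T v+e_i\pmod{2\pi},
\]
where $v$ is a common, uniformly distributed unit vector, and the $e_i\sim\N(0,\pi/2)$ are independent of everything else.
If a polynomial-time algorithm distinguishes the two cases with constant advantage for all large $k$, then Assumption \ref{ass:lattice} fails.
\end{pro}

Suppose that $U$ contradicts part (i). We may assume that $\delta$ is rational and $\delta<\gamma$.
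Given $k$, take $n=\lceil k^{2/\delta}\rceil$ pairs. Then $m>k$ for large $k$.
Let $\sigma^2=1/(5n)$. Redefine $\omega$ as the smallest number at least $2g/(\sigma\sqrt m)$ such that $\cos(\omega q)=0$.
Then $\omega\to\infty$, and $\omega^{-2}$ is of exact order $\kappa/k$, that is, $\kappa n^{-\delta/2}$.
We construct a study in three steps, stopping if a required condition fails. Each condition holds with high probability.

\emph{Step 1: a normal secret in dimension $m$.}
Extend each $x_i$ to $x_i^+\in\bbR^m$ by independent standard normal coordinates.
Draw $R\ge0$ with $R^2\sim\omega^2\sigma^2\chi^2_m$, and require $R\ge g$.
Add $(R^2-g^2)^{1/2}x^+_{i,k+1}$ to $\vartheta_i$.
Draw a uniform orthogonal matrix $O$ and set $X_i=Ox_i^+$.
The $X_i$ are independent $\N(0,I_m)$ vectors, and are independent of $(O,R,v)$.
In the planted case, the new secret has length $R$ and uniform direction. Up to $o(1)$ in total variation, we thus have
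\[
\vartheta_i=\omega X_i^\T\beta_1+e_i\pmod{2\pi},
\]
where the unobserved vector $\beta_1\sim\N(0,\sigma^2I)$ is independent of the $X_i$ and $e_i$.

\emph{Step 2: potential outcomes.}
Let $\mathbf X$ be the $n\times m$ matrix with rows $X_i^\T$, and require $\|\mathbf X\|^2\le4n$.
Then $\Sigma_*=(nI+\mathbf X^\T\mathbf X)^{-1}\succeq\sigma^2I$. Using fresh randomness, draw
\[
y\sim\N(0,\,I+\mathbf X\mathbf X^\T/n),\qquad\beta_2\mid y\sim\N(\Sigma_*\mathbf X^\T y,\ \Sigma_*-\sigma^2I),
\]
and put $\psi_i=\vartheta_i+\omega X_i^\T\beta_2$. Consider the Bayesian linear model
\begin{align}
y=\mathbf X\beta+\varepsilon,\qquad\beta\sim\N(0,I/n),\quad\varepsilon\sim\N(0,I),\quad\mathbf X,\beta,\varepsilon\text{ independent}. \label{eq:bayes}
\end{align}
The vector $y$ has the law implied by (\ref{eq:bayes}), given $\mathbf X$.
In the planted case, $\beta:=\beta_1+\beta_2$ has law $\N(\Sigma_*\mathbf X^\T y,\Sigma_*)$ given $(\mathbf X,y)$, which is the posterior in (\ref{eq:bayes}).
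Up to $o(1)$ in total variation, $(\mathbf X,\beta,y)$ therefore follows (\ref{eq:bayes}), independently of the $e_i$, and
$\psi_i=\omega X_i^\T\beta+e_i\pmod{2\pi}$.
In the null case, the $\psi_i$ are independent and uniform modulo $2\pi$, and are independent of $(\mathbf X,y)$.

\emph{Step 3: treatments.}
Draw the $T_i$ independently, with
\[
P(T_i=1\mid\text{all preceding variables})=\tfrac12\big[1-\cos\{\omega(y_i-q)-\psi_i\}\big],
\]
and output $(T_iy_i,T_i,X_i)$ for $i=1,\ldots,n$.

In the null case, the $T_i$ are fair coins independent of $(\mathbf X,y)$.
In the planted case, the argument of the cosine is $\omega(\varepsilon_i-q)-e_i$. Averaging over $e_i$ gives
\[
P(T_i=1\mid\mathbf X,\beta,\varepsilon)=\tfrac12\big[1-\me^{-\pi/4}\cos\{\omega(\varepsilon_i-q)\}\big].
\]
Because $E\cos\{\omega(\varepsilon_i-q)\}=\me^{-\omega^2/2}\cos(\omega q)=0$, the propensity score is $1/2$.
Given $\beta$, the observations are independent and identically distributed. The treated errors are independent of the covariates, with density
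\[
f(x)=\phi(x)\big[1-\me^{-\pi/4}\cos\{\omega(x-q)\}\big].
\]
Here $\me^{-\pi/4}<1/2$, and $\|\beta\|\le1$ with high probability.
Up to $o(1)$ in total variation, the output is thus a mixture over $\mathcal N$ in the null case,
and a mixture over laws in $\mathcal G$ with error density $f$ in the planted case.

It remains to compare the sharp bounds. The mean of $f$ is $O(\omega\me^{-\omega^2/2})$.
The second distributional derivative of $\rho(x-q)\phi(x)$ is a point mass $\phi(q)$ at $q$, plus an integrable function of bounded variation.
Integration by parts gives
\begin{align*}
\ell_f(q)&=\ell_\phi(q)+\me^{-\pi/4}\phi(q)\omega^{-2}+O(\omega^{-3}),\\
\ell_f'(q)&=-\me^{-\pi/4}\int_{-\infty}^q\phi(x)\cos\{\omega(x-q)\}\dif x=O(\omega^{-2}).
\end{align*}
Since $\ell_f''=f\ge\phi/2$, we have $\min_t\ell_f(t)\ge\ell_f(q)-O(\omega^{-4})$. By (\ref{eq:muf}), for large $k$,
\[
\mu(f)-\mu(\phi)\ge C^{-1}\omega^{-2}>3\kappa n^{-\delta}.
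\]

Declare the planted case if $U>\mu(\phi)+2\kappa n^{-\delta}$.
By validity over $\mathcal G$, this occurs with probability at least $1-c-o(1)$ in the planted case.
By the assumed accuracy over $\mathcal N$, its probability in the null case has limit superior strictly below $1-c$. The test has constant advantage.

All steps take time polynomial in $n$, and hence in $k$.
Carrying them out to sufficiently large polynomial precision changes the digits read by $U$ with probability $o(1)$,
because each $X_{ij}$ and $y_i$ has a bounded density.
Proposition \ref{pro:clwe} now contradicts Assumption \ref{ass:lattice}, which proves (i).

For (ii), suppose that the limit inferior there is at least $1-c$, with $0<c<1/2$.
Then $U=\hat\mu+\kappa n^{-\delta}$ has level $1-c$ over $\mathcal G$.
It is also at most $\mu^{1+}+\kappa n^{-\delta/2}$ with limiting probability at least $1-c>c$. This contradicts (i).

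\end{document}
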